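# The Breakdown Point of Subspace Clustering: Algorithm, Theory, and Limits

Claude

*Autonomous unpublished manuscript*

**Abstract.** Data that lie near a union of low-dimensional subspaces are often observed with noise, grossly wrong entries and missing entries. We determine how many such entries subspace clustering can withstand. An adversary who sees the data overwrites a fraction $\varepsilon$ and deletes a fraction $\sigma$ of the entries of every point. For random subspaces in high dimension, clustering is possible when $4\varepsilon+2\sigma<1$ and impossible otherwise. In particular, the breakdown point for outlying entries is $1/4$, half of what it is when the subspaces are known. Our main result is that one semidefinite program attains this threshold in polynomial time. It labels all but an arbitrarily small fraction of the points correctly, even under additional adversarial noise of small constant relative size. The subspace dimension may be a power of the ambient dimension, the subspaces may intersect, and the data matrix may have full rank. The key idea is to seek a sparse self-expression of polynomial features of sums of two points. This tests whether a sum comes from one subspace or from two, and the test does not require the errors to be located.

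## 1 Introduction

Collections of images and motion trajectories are often well described by a few low-dimensional subspaces, one for each class. Subspace clustering is the problem of finding the classes when the subspaces are unknown. Real measurements make the problem harder. Shadows and occlusions overwrite pixels, and trackers lose features. Such errors can be large, and their locations depend on the scene.

Elhamifar and Vidal [1] model a corrupted point in $\mathbb R^D$ as a clean point plus a sparse vector of outlying entries plus bounded noise, possibly with some entries missing. Their Sparse Subspace Clustering (SSC) algorithm handles such data well in experiments. Their theory covers clean data, and they leave the corrupted case open. We study the question behind theirs: *how many entries of each point can be wrong or missing before efficient clustering becomes impossible?*

The usual tools suggest a pessimistic answer when the subspace dimension $d$ is large. Expressing a point through $d$ others combines the errors of $d+1$ points, so the residual stops being sparse at about $D/d$ errors per point. Inner products are also fragile, since two typical points of one subspace have correlation only about $1/\sqrt d$. We show that the correct answer is $D/4$.

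### 1.1 Prior Work on Clustering Corrupted Data

**Self-expressive methods.** Soltanolkotabi and Candès [2] analyze SSC for intersecting subspaces and for outliers that replace whole points. Dense noise is treated in [3], [4], [5]. For missing entries, the guarantees in [6], [7] allow about $D/d$ per point, at locations that do not depend on the data. The $\ell_1$ loss proposed in [1] for outlying entries has resisted the same analysis; see the discussion in [6].

**Thresholding and completion methods.** Thresholding inner products tolerates a number of missing entries that is linear in $D$ up to logarithmic factors [8]. Completion of unions of subspaces is studied in [9] under random sampling, and its identifiability is studied in [10]. These works do not treat outlying entries.

**Low-rank methods.** Robust PCA corrects a constant fraction of randomly located errors [11]. For arbitrary locations, the standard guarantee allows a fraction inversely proportional to the rank in each row and column [12]. Neither result applies once the subspaces together span $\mathbb R^D$. Bach, Mairal and Ponce [13] introduced a semidefinite relaxation of sparse factorization that controls the trace and the $\ell_1$-norm of a Gram matrix. We use a constrained form of it. A related norm is proposed for subspace clustering in [14].

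**Polynomial methods.** Polynomial features of points in a subspace have low rank, a fact that underlies [15], [16]. Polynomials that approximate a narrow spike are used in list-decodable regression and subspace recovery [17], [18], where some of the samples are entirely clean. In our setting no sample need be clean.

### 1.2 Paper Contributions

Let $\varepsilon$ and $\sigma$ be the fractions of outlying and missing entries in each point. We prove that the line
$$4\varepsilon+2\sigma=1$$
is the threshold for subspace clustering.

- On or above the line, every estimator misclassifies a quarter of the points for some labeling, however many points it is given (Theorem 1).
- Below the line and without noise, exhaustive search recovers every label, for every arrangement of distinct subspaces in our model (Theorem 2).
- Below the line, a semidefinite program recovers all but an arbitrarily small fraction of the labels of a separated arrangement, even with noise (Theorem 3). It needs an ambient dimension and cluster sizes that are polynomial in $d$ and in the logarithm of the number of points.

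The last statement is the main result. We know of no published polynomial-time guarantee for subspace clustering that allows any constant fraction of adversarially placed outlying entries as $d$ grows. Using self-expression to measure dimension goes back to [1] and to the outlier test of [2]. The new steps are to apply it to sums of two points and to make the test survive the corruption of almost half of each sum.

**Paper Organization.** Section 2 presents the model and the algorithm. Section 3 states the guarantees and interprets them. Section 4 concludes. All proofs are in the Appendix.

## 2 Clustering by Pair Sums

### 2.1 Data Model

Let $\mathcal L_1,\dots,\mathcal L_n$ be distinct $d$-dimensional subspaces of a latent space $\mathbb R^{D_0}$, with orthonormal bases $B_\ell$ and projectors $P_\ell$. The dimension $D_0$ is arbitrary. Let $J_1,\dots,J_n$ be an unknown partition of $\{1,\dots,N\}$. For $i\in J_\ell$, the clean point is
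$$x_i=\Phi v_i,\qquad v_i=B_\ell a_i. \tag{1}$$
Here the $a_i$ are uniform on the unit sphere of $\mathbb R^d$, the matrix $\Phi\in\mathbb R^{D\times D_0}$ has standard Gaussian entries, and all of these are independent. Thus $x_i$ lies in $\mathcal S_\ell=\Phi\mathcal L_\ell$ and has norm about $\sqrt D$.

The map $\Phi$ puts the arrangement in general position with respect to the coordinates. Some assumption of this kind is needed, because an adversary can merge subspaces that differ in only a few coordinates.

When the $\mathcal L_\ell$ are mutually orthogonal, the matrices $U_\ell=\Phi B_\ell$ are independent, and the $\mathcal S_\ell$ are independent uniformly random subspaces. We call this the *fully random model*. Its data matrix has rank $D$ once $nd\ge D$ and every cluster has at least $d$ points.

**Definition 1.** An *$(\varepsilon,\sigma,\zeta)$-corruption* replaces each $x_i$ by
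$$y_i=x_i+e_i+z_i,\qquad \|e_i\|_0\le\varepsilon D,\qquad \|z_i\|_2\le\zeta\sqrt D, \tag{2}$$
and then marks at most $\sigma D$ entries of each $y_i$ as missing.

Equation (2) is the corruption model of [1]. All locations and values may depend on the entire data set.

**Definition 2.** The *clustering error* of a partition is the smallest fraction of points whose removal makes it coincide with $J_1,\dots,J_n$.

Throughout, $\|\cdot\|$ is the Euclidean norm of a vector or tensor, and $\|C\|_1=\sum|C_{pp'}|$. We write $\eta\in(0,1)$ for a margin such that
$$4\varepsilon+2\sigma\le1-\eta. \tag{3}$$

### 2.2 Optimization Program

For a pair $p=\{i,j\}$, define
$$v_p=\frac{v_i+v_j}{\sqrt2},\qquad x_p=\Phi v_p,\qquad y_p=\frac{y_i+y_j}{\sqrt2}.$$
The last vector is defined on the set $O_p$ of coordinates observed in both points. Call $p$ an *inner* pair if its points belong to the same cluster and a *cross* pair otherwise. The algorithm rests on the following observation.

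> *Inner sums fill subspaces of dimension $d$. Cross sums fill larger subspaces, and they cannot be moved into smaller ones while a constant fraction of their entries stays in place.*

We assume that the cluster sizes lie in $[M/\rho,M]$ and that $d,M,\rho,\varepsilon,\sigma$ are known. The number of subspaces is not needed. The program has three parameters: a tolerance $\tau$, a degree $K$ and a number of bins $q$.

Divide $\mathbb R$ into $q$ intervals, called bins, of equal standard Gaussian measure. Let $h_0,h_1,\dots$ be the orthonormal Hermite polynomials. Let $\bar h_k(I)$ be the Gaussian average of $h_k$ over the bin $I$, and set $\bar h_k(x)=\bar h_k(I)$ for $x\in I$.

The variable $w_p$ expresses the belief that $p$ is an inner pair. The variable $\pi_{rp}(I)$ is the part of that belief which places coordinate $r$ of the clean sum in bin $I$. We require
$$0\le w_p\le1,\qquad \sum_{p\ni i}w_p\le M, \tag{4}$$
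$$\pi_{rp}(I)\ge0,\qquad \sum_I\pi_{rp}(I)=w_p,\qquad \sum_r\pi_{rp}(I)\le\frac{2D}{q}\,w_p. \tag{5}$$
The proposed values may disagree with the observations only within the error budget:
$$\sum_{r\in O_p}\ \sum_{I:\ \operatorname{dist}(y_{rp},I)>\tau}\pi_{rp}(I)\le\Big(2\varepsilon+\frac\eta8\Big)Dw_p. \tag{6}$$

The degree-$k$ feature of $p$ is the vector $\mu_{k,p}\in\mathbb R^D$ with entries $D^{-1/2}\sum_I\pi_{rp}(I)\bar h_k(I)$. Put $\Delta_k=\binom{d+k}{k}$. For each $1\le k\le K$, we introduce a matrix $F_k$ with columns $f_{k,p}\in\mathbb R^D$ and symmetric matrices $R_k,C_k$, subject to
$$\|f_{k,p}-\mu_{k,p}\|\le\frac{w_p}{K},\qquad \begin{bmatrix}R_k&F_k\\F_k^\top&C_k\end{bmatrix}\succeq0, \tag{7}$$
$$\operatorname{tr}R_k\le3NM,\qquad \operatorname{tr}C_k\le\frac{\rho N}{M}\Delta_k,\qquad \|C_k\|_1\le NM\sqrt{\Delta_k}. \tag{8}$$
These constraints relax the statement that $F_k=F_kC_k$ for a sparse projector $C_k$ of low rank. The intended $C_k$ is block diagonal, and its blocks are the shape interaction matrices [19] of the features of each cluster. The program is
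$$\max\ \sum_pw_p\quad\text{s.t.}\quad(4)\text{–}(8). \tag{9}$$

### 2.3 Clustering Using Pair Weights

Arrange the optimal weights in a symmetric $N\times N$ matrix with unit diagonal, and let $\hat w_i$ be its $i$-th row. Ideally, $\hat w_i$ is the indicator vector of the cluster of $i$. We group the rows by a greedy rule of the kind used in [20].

> **Algorithm 1: Clustering by Pair Sums**
>
> **Input:** the corrupted points $y_1,\dots,y_N$.
>
> 1. Form the sums $y_p$ and solve (9).
> 2. Among the remaining points, choose $i$ to maximize the number of remaining $j$ with $\|\hat w_i-\hat w_j\|_1\le M/(4\rho)$.
> 3. Output these $j$ as a group and remove them. Return to step 2 until no point remains.
>
> **Output:** a partition of the points.

**Remark 1.** Program (9) has $qD\binom N2$ variables $\pi_{rp}(I)$ and $K$ semidefinite blocks of order $D+\binom N2$. Both $q$ and $K$ will be constants. The running time is therefore polynomial in $D$ and $N$, with an absolute exponent. Inverse-polynomial accuracy suffices, because all variables and all coefficients in the analysis are polynomially bounded.

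## 3 Recovery Theory

### 3.1 Fully Random Model

Suppose first that the subspaces are known. Almost surely, $x_i$ differs from every vector of every other subspace in more than $D-2d$ coordinates. Without noise, its label is then determined whenever $2\varepsilon+\sigma\le1-2d/D$. When the subspaces are unknown, half of this budget is lost.

**Theorem 1.** *Consider the fully random model with $n$ and $D$ even and all clusters of the same even size. Suppose that $\varepsilon D$ and $\sigma D$ are integers and that $4\varepsilon+2\sigma\ge1$. For every estimator there is a labeling such that, with probability at least $1/2$, some $(\varepsilon,\sigma,0)$-corruption forces a clustering error of at least $1/4$.*

### 3.2 Arbitrary Arrangements

Below the threshold, noiseless data determine all the labels.

**Theorem 2.** *Consider model (1) with any distinct $\mathcal L_1,\dots,\mathcal L_n$. Suppose that (3) holds, that $D>8d^2/\eta^2$, and that every cluster has at least $6d/\eta$ points. There is an estimator that, with probability one, returns the true partition from every $(\varepsilon,\sigma,0)$-corruption. For fixed $d$ and $\eta$, it uses polynomially many arithmetic operations.*

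This estimator searches over sets of order $d/\eta$ points and relies on exact equalities. With noise, exact recovery is impossible even in the absence of outlying entries.

**Proposition 1.** *Consider the fully random model with $n\ge2$ and cluster sizes in $[2,M]$. For every estimator there is a labeling such that, with probability at least $\frac12-2Me^{-d\zeta^2/8}-e^{-D/2}$, some $(0,0,\zeta)$-corruption forces a nonzero clustering error.*

For constant $\zeta$ and $d\gg\log M$, one must therefore allow some points to be misclassified.

### 3.3 Separated Arrangements

We measure the similarity of two subspaces by the normalized affinity of [2], [3],
$$\operatorname{aff}_{\ell m}=\|P_\ell P_m\|_F/\sqrt d\ \in[0,1].$$

**Definition 3.** The arrangement is *$b$-separated* if $\sum_{m\ne\ell}\operatorname{aff}_{\ell m}^{\,b}\le\frac12$ for every $\ell$.

The fully random model is $1$-separated for every $n$. Any bounded number of subspaces with affinities bounded away from one is $b$-separated for a constant $b$, even if the subspaces share most of their dimensions. So is any arrangement with affinities at most $(2n)^{-1/b}$.

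**Theorem 3.** *For all $\eta,\delta\in(0,1)$ and $b,\rho\ge1$, there are constants $\zeta>0$ and $\Gamma$, and parameters $\tau,K,q$, with the following property. Consider model (1) with a $b$-separated arrangement and $N\ge3$ points in clusters whose sizes lie in $[M/\rho,M]$. Suppose that*
$$4\varepsilon+2\sigma\le1-\eta,\qquad d\ge\Gamma,\qquad \min\{D,M\}\ge(d\log N)^\Gamma. \tag{10}$$
*Then, with probability at least $1-\delta$, Algorithm 1 has clustering error at most $\delta$ on every $(\varepsilon,\sigma,\zeta)$-corruption of the data.*

By Theorem 1, the first condition in (10) is optimal. The number of subspaces enters (10) only through $\log N$, so it can be far larger than $D$. The tolerated fractions do not depend on $b$. Closer subspaces require more data and less noise, but they allow just as many outlying entries.

**Remark 2.** For fixed $b$ and $\rho$, the proof gives $\zeta$ of order $\eta^{3/2}/\log(2/\delta)$. The exponent $\Gamma$ is large, and we have not optimized it. In the noiseless case, the dimensions $d<\Gamma$ are covered in polynomial time by Theorem 2.

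### 3.4 Geometric Interpretation

Consider two random subspaces. Inner sums vary in $d$ dimensions and cross sums in $2d$. Their degree-$k$ features spread over about $d^k/k!$ and $2^kd^k/k!$ dimensions, respectively. Features that obey (8) can therefore have average correlation only about $2^{-k/2}$ with the true features of cross sums. These correlations have a bounded sum over $k$.

Now suppose that the program gives weight to a cross pair. A fraction $2\sigma$ of the sum may be missing. The adversary changes a further $2\varepsilon$, and the program another $2\varepsilon$. On the remaining fraction $1-2\sigma-4\varepsilon$, the proposed sum agrees with the true one.

By Mehler's formula, $\sum_kt^kh_k(x)h_k(x')$ is nonnegative, and it grows without bound on the diagonal as $t\to1$. Agreement on any constant fraction of the coordinates thus makes the sum of the correlations large, whatever happens on the other coordinates. Hence cross pairs can receive little weight.

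## 4 Conclusions and Future Work

We showed that $4\varepsilon+2\sigma=1$ is the threshold for clustering random subspaces under adversarial outlying and missing entries. A semidefinite program attains it, also in the presence of noise and for data of full rank.

Several questions remain. We do not know whether every label can be recovered in polynomial time from noiseless data when $d$ grows, or whether $\Gamma$ can be made independent of $\eta$ and $\delta$. Our analysis assumes equal dimensions and isotropic data within each subspace. Finally, (9) is too large for practical use, and we report no experiments. A scalable version of the pair-sum test would be valuable.

# Appendix

## Proof of Theorem 1

Group the clusters two by two. We describe the construction for $J_1,J_2$ and apply it to every such couple. Split the coordinates into two halves, and write
$$U_1=\begin{bmatrix}U_1^+\\U_1^-\end{bmatrix},\quad U_2=\begin{bmatrix}U_2^+\\U_2^-\end{bmatrix},\quad U_1'=\begin{bmatrix}U_1^+\\U_2^-\end{bmatrix},\quad U_2'=\begin{bmatrix}U_2^+\\U_1^-\end{bmatrix}.$$
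Let $J_1'$ consist of half of $J_1$ and half of $J_2$, and let $J_2'$ consist of the other halves. Set $x_i'=U_m'a_i$ for $i\in J_m'$. The primed matrices are again independent and Gaussian. Hence the $x_i'$ follow the fully random model with the primed partition.

Each $U_\ell$ shares one half with each $U_m'$. So $x_i$ and $x_i'$ differ in at most $D/2\le(2\varepsilon+\sigma)D$ coordinates. Divide these coordinates into three sets of sizes at most $\varepsilon D$, $\varepsilon D$ and $\sigma D$. Let $y_i$ copy $x_i$ on the first set, copy $x_i'$ on the second, be missing on the third, and take the common value elsewhere. The result is a valid corruption of both data sets.

The four cells $J_\ell\cap J_m'$ have equal size. A set on which the two partitions coincide cannot meet two cells with the same $\ell$ or the same $m$. It therefore contains at most half of the points. It follows that the errors of any output with respect to the two partitions sum to at least $1/2$. For one of the two partitions, the error is at least $1/4$ with probability at least $1/2$. ∎

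## Proof of Theorem 2

The proof is a dimension count, in the spirit of [10]. Let $s=\lceil2d/\eta\rceil$, so that $2s\le6d/\eta$ and $s+1\le4d/\eta$.

Call a set of $2s$ points *repairable* if it can be made to have rank at most $d$ by filling in the missing entries and changing at most $\varepsilon D$ observed entries of each point. Every $2s$-subset of a cluster is repairable. The estimator joins two points when some repairable set contains both. It suffices to show that, almost surely, no repairable set meets two clusters.

Almost surely, any $d$ of the $v_j$ are linearly independent. If they all come from outside $J_\ell$, their span almost surely differs from $\mathcal L_\ell$, and so it contains no $v_i$ with $i\in J_\ell$. Condition on latent points with these properties.

Suppose that a repairable set meets two clusters. Choose $i$ from the least represented cluster among those present, and choose $s$ points of the set outside that cluster. Each repaired point equals its clean version on a fraction at least $1-2\varepsilon-\sigma\ge(1+\eta)/2$ of the coordinates. Hence the fraction of coordinates on which at least $d$ of the $s$ chosen points are correct is at least $(1+\eta)/2-d/s\ge1/2$. So there is a set $R$ of at least $\eta D/2$ coordinates on each of which point $i$ and some $d$ of the chosen points are correct.

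Fix one of the finitely many possible patterns of these $(d+1)|R|$ positions. In each row, the $d+1$ latent points involved are linearly independent, and different rows of $\Phi$ are independent. The clean entries in the pattern therefore have a joint density.

These entries also belong to an $|R|\times(s+1)$ matrix of rank at most $d$. So they lie in the image of a polynomial map in $d(|R|+s+1)$ variables. Since $|R|>4d^2/\eta\ge d(s+1)$, that image has measure zero. A union over the patterns proves the claim for all corruptions at once.

For fixed $d$ and $\eta$, there are polynomially many sets to test. Describe a candidate row space by a $d\times2s$ matrix. Whether a row of the data can keep a given subset of its observed entries depends only on which minors vanish, in this matrix and in the matrix extended by that row. These are $O(D)$ polynomials of bounded degree in boundedly many variables, so their sign patterns can be listed in polynomial time [21]. For each pattern, dynamic programming over the rows checks the $2s$ error budgets. ∎

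## Proof of Proposition 1

Take $i\in J_1$ and $j\in J_2$. By rotation invariance, we may assume that $a_i$ and $a_j$ both equal the first basis vector. Then $x_i$ and $x_j$ are the first columns of $U_1$ and $U_2$. Exchange these two columns, and exchange the labels of $i$ and $j$. This gives another instance of the model, with a different partition and the same $x_i$ and $x_j$.

In both instances, set to zero the first coefficient of every other point of the two clusters. The resulting observations are identical. Each change has norm at most $\zeta\sqrt D$, provided that these coefficients are at most $\zeta/2$ in absolute value and $\|x_i\|,\|x_j\|\le2\sqrt D$. This fails with probability at most $4Me^{-d\zeta^2/8}+2e^{-D/2}$. Otherwise, the output is wrong for at least one of the two instances. ∎

## Proof of Theorem 3

We use four standard facts. The first three are in [22] and the last is in [23].

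**(F1)** For a standard Gaussian vector $\phi$, there is a linear map $H$ from symmetric $k$-tensors to polynomials of degree $k$ in $\phi$ such that $\mathbb E\,H(T)H(T')=\langle T,T'\rangle$. For unit vectors $v$, it satisfies $H(v^{\otimes k})=h_k(\langle v,\phi\rangle)$.

**(F2)** A polynomial $f$ of degree $k$ in Gaussian variables satisfies $\|f\|_{L^u}\le(u-1)^{k/2}\|f\|_{L^2}$ for $u\ge2$.

**(F3)** For $0<t<1$, Mehler's formula holds in $L^2$ of the product Gaussian measure:
$$\sum_{k\ge0}t^kh_k(x)h_k(x')=\frac1{\sqrt{1-t^2}}\exp\frac{t(1-t)(x^2+x'^2)-t(x-x')^2}{2(1-t^2)}.$$

**(F4)** Let $S$ be a sum of independent positive semidefinite matrices of order $m$, each of operator norm at most one. If $\mathbb ES\preceq\lambda\,\mathrm{Id}$, then $S\preceq2\lambda\,\mathrm{Id}$ except with probability $me^{-\lambda/3}$.

**Choice of constants.** Increasing $b$ preserves separation, so assume that $b$ is an even integer. Put
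$$\theta_0=\sqrt{\frac{1+2^{-2/b}}2},\qquad\theta=\frac{1+\theta_0}2<1,\qquad \beta_k=3k^b2^{-k/2}+4^b\theta^{k/4-b}+2k^{b+1}\theta^{k/4}.$$
The $\beta_k$ decay exponentially. Choose the remaining constants in the following order.

1. Let $\delta_1=\delta/(160\rho)$. Take $k_0\ge2b$ with $3\sqrt\rho\sum_{k\ge k_0}\beta_k\le\delta_1$.
2. Let $\tau=\eta/(32(k_0+5))$, $\zeta=\tau\sqrt\eta/4$, $t=\sqrt{1-16\tau^2}$ and $\Lambda=4/\sqrt\eta$.
3. Take $K\ge k_0$ with $2t^K/(1-t)\le1$.
4. Take $q$ so large that every bin meeting $[-\Lambda-1,\Lambda+1]$ has length at most $\tau$, and $\|\bar h_k-h_k\|_{L^2}\le1/(4K)$ for $k\le K$.
5. Take $0<\nu\le\min\{(1-\theta_0)/4,\,2^{-K}/K\}$ so small that the following holds whenever $x\sim N(0,\kappa^2)$ and $|\kappa^2-1|\le\nu$. Every bin has probability at most $3/(2q)$, and for $k\le K$,
$$\|\bar h_k(x)-h_k(x)\|_{L^2}\le\frac1{2K},\qquad\|\bar h_k(x)-\kappa^kh_k(x/\kappa)\|_{L^2}\le\frac1{2K}. \tag{11}$$
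This is possible by continuity in $\kappa$.
6. Take $\Gamma$ sufficiently large in terms of all the above. In particular $d\ge2K^2$, which gives $\Delta_k\le2d^k/k!$ for $k\le K$.

Below, $c$ denotes constants that depend only on the choices 1–5. Steps 1–3 define an event that concerns only the clean data. Steps 4–6 hold on that event for every corruption.

**Step 1: Regular pairs.** Call a point $i\in J_\ell$ *regular* if
$$\|a_i\|_4^4\le\nu^2\qquad\text{and}\qquad\sum_m\big(\|P_mv_i\|^2-\operatorname{aff}_{\ell m}^2\big)^b\le\nu^b.$$
Call a pair $\{i,j\}$ *aligned* if $|\langle v_i,P_mv_j\rangle|>\nu$ for some $m$. Call a pair *regular* if it is not aligned and both of its points are regular.

Let $a,a'$ be independent uniform unit vectors in $\mathbb R^d$. A Gaussian vector is its norm times an independent uniform direction. Hence (F2) gives
$$\mathbb E(a^\top Aa)^b\le c\,(\|A\|_F/d)^b\ \ \text{if }\operatorname{tr}A=0,\qquad \mathbb E(a^\top Aa')^{2b}\le c\,(\|A\|_F/d)^{2b}.$$

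Apply the first bound to the traceless part of $B_\ell^\top P_mB_\ell$, whose Frobenius norm is at most $\sqrt d\operatorname{aff}_{\ell m}$. We have $\sum_m\operatorname{aff}_{\ell m}^b\le3/2$ and $\mathbb E\|a\|_4^4\le3/d$. By Markov's inequality, a point is irregular with probability at most $c/d$.

Apply the second bound to $B_\ell^\top P_mB_{\ell'}$, whose squared Frobenius norm is at most $d\operatorname{aff}_{\ell m}\operatorname{aff}_{m\ell'}$. The expected number of aligned pairs containing a given $i\in J_\ell$ is at most
$$cMd^{-b}\sum_{m,\ell'}\operatorname{aff}_{\ell m}^b\operatorname{aff}_{m\ell'}^b\le cM/d.$$

Since $d\ge\Gamma$, with probability at least $1-\delta/3$,
$$M\cdot\#\{\text{irregular points}\}+\#\{\text{aligned pairs}\}\le\delta_1NM. \tag{12}$$
Consequently, *any weights that satisfy (4) put total weight at most $\delta_1NM$ on irregular pairs*.

Every regular pair satisfies $|\|v_p\|^2-1|\le\nu$, because $\langle v_i,v_j\rangle=\langle v_i,P_\ell v_j\rangle$ for $i\in J_\ell$.

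Let $\mathcal X$ be the set of regular cross pairs. If $p\in\mathcal X$ joins $J_\ell$ to $J_{\ell'}$, then for every $m$,
$$\|P_mv_p\|^2\le\frac{\langle P_\ell+P_{\ell'},P_m\rangle}{2d}+2\nu\le\sqrt{\frac{1+\operatorname{aff}_{\ell\ell'}^2}2}+2\nu\le\theta. \tag{13}$$
Also $\|P_mv_p\|^2\le\|P_mv_i\|^2+\|P_mv_j\|^2$. Regularity and the triangle inequality in $\ell_b$ then give
$$\sum_m\|P_mv_p\|^{2b}\le4^b. \tag{14}$$

**Step 2: Tensor powers of cross sums are spread out.**

**Lemma 1.** *With probability at least $1-\delta/3$, the following holds for every $k_0\le k\le K$. There are symmetric $k$-tensors $T_{k,p}$, $p\in\mathcal X$, depending only on the latent points, such that $\|v_p^{\otimes k}-T_{k,p}\|\le\beta_k$ and their Gram matrix has operator norm at most $\beta_k^2M^2k!/d^k$.*

*Proof.* Let $a^{[s]}$ be the tensor $a^{\otimes s}$ with every entry that has a repeated index set to zero. For $i\in J_\ell$, let $v_i^{[s]}=B_\ell^{\otimes s}a_i^{[s]}$. For a regular point,
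$$\|v_i^{\otimes s}-v_i^{[s]}\|^2\le\binom s2\|a_i\|_4^4\le s^2\nu^2.$$

On the sphere, distinct multilinear monomials of degree $s$ are orthogonal and have second moment at most $d^{-s}$. Hence $\mathbb E\langle T,a^{[s]}\rangle^2\le s!\,d^{-s}\|T\|^2$ for every tensor $T$. By (F4),
$$\sum_{i\in J_\ell}v_i^{[s]}\big(v_i^{[s]}\big)^\top\preceq\frac{2M\,s!}{d^s}P_\ell^{\otimes s}\qquad\text{for all }\ell\text{ and }1\le s\le K. \tag{15}$$
The failure probability is at most $NKd^K\exp(-Md^{-K}/3)$, which is at most $\delta/3$ by (10).

Fix $k$, and let $\operatorname{Sym}$ be the orthogonal projector onto symmetric tensors. For $p=\{i,j\}$ with $i\in J_\ell$, $j\in J_m$ and $\ell<m$, define
$$\psi_p=2^{-k/2}\sum_{s=b}^{k-b}\binom ks\operatorname{Sym}\big(v_i^{[s]}\otimes v_j^{[k-s]}\big).$$
Compare this with the binomial expansion of $v_p^{\otimes k}$ for $p\in\mathcal X$. The omitted terms have total norm at most $2k^b2^{-k/2}$. Removing repeated indices costs at most $2^{k/2}k\nu\le2^{-k/2}$. Thus
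$$\|v_p^{\otimes k}-\psi_p\|\le3k^b2^{-k/2}. \tag{16}$$

Let $T$ be a symmetric tensor. Apply Cauchy–Schwarz to the sum over $s$, and then apply (15) to both factors. Since $\binom ks s!(k-s)!=k!$, we get
$$\sum_{i\in J_\ell,\,j\in J_m}\langle T,\psi_{\{i,j\}}\rangle^2\le\frac{4kM^2k!}{d^k}\sum_{s=b}^{k-b}2^{-k}\binom ks\big\langle T,(P_\ell^{\otimes s}\otimes P_m^{\otimes(k-s)})T\big\rangle.$$
We have $\binom ks\le k^{2b}\binom{k-2b}{s-b}$. Because $T$ is symmetric, the order of the projectors in each term does not matter. Summing over $\ell<m$ therefore gives
$$\sum_{p\in\mathcal X}\langle T,\psi_p\rangle^2\le\frac{4k^{2b+1}M^2k!}{d^k}\langle T,QT\rangle, \tag{17}$$
where $Q$ is the following positive semidefinite operator on symmetric tensors:
$$Q=\operatorname{Sym}\bigg(\sum_{\ell<m}P_\ell^{\otimes b}\otimes P_m^{\otimes b}\otimes\Big(\frac{P_\ell+P_m}2\Big)^{\otimes(k-2b)}\bigg)\operatorname{Sym}.$$
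By (13) and (14), every $p\in\mathcal X$ satisfies $\langle v_p^{\otimes k},Qv_p^{\otimes k}\rangle\le16^b\theta^{k-2b}$.

Let $\Pi$ be the spectral projector of $Q$ for the eigenvalues at most $\theta^{k/2}$, and set $T_{k,p}=\Pi\psi_p$. The last bound gives $\|v_p^{\otimes k}-\Pi v_p^{\otimes k}\|\le4^b\theta^{k/4-b}$. Together with (16), this proves the first claim. Applying (17) to $\Pi T$ gives
$$\sum_{p\in\mathcal X}\langle T,T_{k,p}\rangle^2\le4k^{2b+1}\theta^{k/2}\,\frac{M^2k!}{d^k}\|T\|^2,$$
which proves the second. ∎

**Step 3: Passing to the coordinates.** Condition on the latent points. The rows $\phi_r$ of $\Phi$ are still independent standard Gaussian vectors. Define vectors in $\mathbb R^D$ by
$$\mu^0_{k,p}(r)=\frac{\bar h_k(x_{rp})}{\sqrt D},\qquad f^0_{k,p}(r)=\frac{h_k(x_{rp})}{\sqrt D},\qquad g_{k,p}(r)=\frac{H(T_{k,p})(\phi_r)}{\sqrt D}.$$
We claim that, with probability at least $1-\delta/3$, the following hold.

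- **(a)** For regular $p$, each bin contains at most $2D/q$ entries of $x_p$, and at most $\eta D/4$ entries exceed $\Lambda$ in absolute value.
- **(b)** For regular $p$ and $k\le K$, we have $\|\mu^0_{k,p}-f^0_{k,p}\|\le1/K$.
- **(c)** For $p\in\mathcal X$ and $k_0\le k\le K$, we have $\|\mu^0_{k,p}-g_{k,p}\|\le\beta_k+1/K$.
- **(d)** For $p,p'\in\mathcal X$ and $k_0\le k\le K$, we have $|\langle g_{k,p},g_{k,p'}\rangle-\langle T_{k,p},T_{k,p'}\rangle|\le\beta_k^2/\sqrt{\Delta_k}$.

After squaring (b) and (c), each statement concerns an average $D^{-1}\sum_r\varphi(\phi_r)$. The expectations are as follows. In (a), they are at most $3/(2q)$ and $2/\Lambda^2=\eta/8$. In (b), the expectation is at most $1/(2K)^2$, by (11). In (c), it is at most $(\beta_k+1/(2K))^2$, by (11), (F1) and Lemma 1. In (d), it equals $\langle T_{k,p},T_{k,p'}\rangle$, by (F1).

It therefore suffices that all these averages lie within $d^{-K}/c$ of their expectations. There are at most $cN^4$ of them. By (F2), each $\varphi$ satisfies $\|\varphi\|_{L^u}\le cu^K$. Symmetrization and Khintchine's inequality give
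$$\Big\|\frac1D\sum_r\varphi(\phi_r)-\mathbb E\varphi\Big\|_{L^u}\le\frac{c\,u^{K+1/2}}{\sqrt D}.$$
Take $u=5\log N$. By Markov's inequality, each deviation is at most $c(\log N)^{K+1/2}/\sqrt D$, except with probability $N^{-5}$. The claim follows from a union bound, (10) and $N\ge M/\rho$.

From now on, assume the events of Steps 1–3 and fix an arbitrary $(\varepsilon,\sigma,\zeta)$-corruption. The noise in $y_p$ has squared norm at most $2\zeta^2D=\tau^2\eta D/8$. Hence, for every pair,
$$|O_p|\ge(1-2\sigma)D,\qquad\#\{r\in O_p:|y_{rp}-x_{rp}|>\tau\}\le\Big(2\varepsilon+\frac\eta8\Big)D. \tag{18}$$

**Step 4: The regular inner pairs give a feasible solution.** For each regular inner pair, set $w_p=1$, let $\pi_{rp}$ be the unit mass on the bin of $x_{rp}$, and set $f_{k,p}=f^0_{k,p}$. For all other pairs, set these variables to zero. Constraint (4) is clear. Constraint (5) follows from (a), constraint (6) from (18), and the first part of (7) from (b).

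Consider the columns of $F_k$ indexed by pairs inside $J_\ell$. Each is obtained by evaluating a polynomial of degree at most $k$ at the points $B_\ell^\top\phi_r\in\mathbb R^d$. This block therefore has rank at most $\Delta_k$.

Let $C_k$ be block diagonal, with the projector onto the row space of this block in position $\ell$, and with zeros on the cross pairs. Let $R_k=F_kF_k^\top$. Then $F_kC_k=F_k$ and $C_k^2=C_k$, so
$$\begin{bmatrix}R_k&F_k\\F_k^\top&C_k\end{bmatrix}=\begin{bmatrix}F_k\\C_k\end{bmatrix}\begin{bmatrix}F_k\\C_k\end{bmatrix}^\top\succeq0.$$

Any $\pi$ that satisfies (5) obeys, by Cauchy–Schwarz and Jensen's inequality,
$$\|\mu_{k,p}\|^2\le\frac{w_p}D\sum_I\bar h_k(I)^2\sum_r\pi_{rp}(I)\le2w_p^2\qquad\text{for all }k\ge0. \tag{19}$$
In the same way, (a) gives $\|\mu^0_{k,p}\|\le\sqrt2$ for all regular $p$ and all $k\ge0$.

It remains to check (8). There are at most $NM/2$ inner pairs, and $\|f_{k,p}\|^2\le(\sqrt2+1)^2\le6$, so $\operatorname{tr}R_k\le3NM$. There are at most $\rho N/M$ clusters, which gives the bound on $\operatorname{tr}C_k$. Finally, a projector of order $m$ and rank at most $\Delta_k$ has $\ell_1$-norm at most $m\sqrt{\Delta_k}$, which gives the bound on $\|C_k\|_1$.

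**Step 5: Every feasible solution puts little weight on cross pairs.** Take any feasible solution, and let $W=\sum_{p\in\mathcal X}w_p$. We show that $W\le\delta_1NM$ by estimating
$$S=\sum_{p\in\mathcal X}\ \sum_{k\ge0}t^k\langle\mu^0_{k,p},\mu_{k,p}\rangle$$
from both sides.

*Lower bound.* Let $\mathcal M(I',I)$ be the Gaussian average of the kernel in (F3) over $I'\times I$. Let $I_{rp}$ be the bin of $x_{rp}$. Then
$$S=\frac1D\sum_{p\in\mathcal X}\sum_{r,I}\pi_{rp}(I)\,\mathcal M(I_{rp},I),$$
and every term is nonnegative. For each $p$, keep only the terms $(r,I)$ with
$$r\in O_p,\qquad|y_{rp}-x_{rp}|\le\tau,\qquad\operatorname{dist}(y_{rp},I)\le\tau,\qquad|x_{rp}|\le\Lambda.$$
By (18), (6) and (a), their total mass under $\pi$ is at least
$$\Big(1-2\sigma-2\big(2\varepsilon+\tfrac\eta8\big)-\tfrac\eta4\Big)Dw_p\ge\frac\eta2Dw_p.$$
This is the only place where the threshold condition is used.

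For a term that we kept, both $I_{rp}$ and $I$ have length at most $\tau$. Any point of one is therefore within $4\tau$ of any point of the other. Since $1-t^2=16\tau^2$, (F3) gives $\mathcal M(I_{rp},I)\ge e^{-1/2}/(4\tau)\ge1/(8\tau)$. Hence
$$S\ge\frac{\eta}{16\tau}W=(2k_0+10)W. \tag{20}$$

*Upper bound.* By (19), we have $|\langle\mu^0_{k,p},\mu_{k,p}\rangle|\le2w_p$. So the degrees $k<k_0$ contribute at most $2k_0W$ to $S$, and the degrees $k>K$ contribute at most $W$.

For $k_0\le k\le K$, constraint (7) gives $\|f_{k,p}\|\le3w_p$. Using (7) and (c),
$$\begin{aligned}
\langle\mu^0_{k,p},\mu_{k,p}\rangle&=\langle\mu^0_{k,p},\mu_{k,p}-f_{k,p}\rangle+\langle\mu^0_{k,p}-g_{k,p},f_{k,p}\rangle+\langle g_{k,p},f_{k,p}\rangle\\
&\le\Big(\frac5K+3\beta_k\Big)w_p+\langle g_{k,p},f_{k,p}\rangle.
\end{aligned}$$
Let $G_k$ have columns $g_{k,p}$ for $p\in\mathcal X$ and zero columns elsewhere. Since $\sum_{k\ge k_0}\beta_k\le1$, we obtain
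$$S\le(2k_0+9)W+\sum_{k=k_0}^K|\langle G_k,F_k\rangle|. \tag{21}$$

Multiply the block matrix in (7) by $[\mathrm{Id},\,-\lambda G_k]$ on the left and by its transpose on the right, and take the trace. This gives
$$\operatorname{tr}R_k-2\lambda\langle G_k,F_k\rangle+\lambda^2\langle G_k^\top G_k,C_k\rangle\ge0\qquad\text{for every real }\lambda.$$
Thus $\langle G_k,F_k\rangle^2\le\operatorname{tr}R_k\cdot\langle G_k^\top G_k,C_k\rangle$.

By (d), the matrix $G_k^\top G_k$ equals the Gram matrix of Lemma 1, padded with zeros, plus a matrix with entries at most $\beta_k^2/\sqrt{\Delta_k}$ in absolute value. The trace of $C_k$ controls the first part, and its $\ell_1$-norm controls the second:
$$\langle G_k^\top G_k,C_k\rangle\le\frac{\beta_k^2M^2k!}{d^k}\operatorname{tr}C_k+\frac{\beta_k^2}{\sqrt{\Delta_k}}\|C_k\|_1\le3\rho\beta_k^2NM.$$
Therefore $|\langle G_k,F_k\rangle|\le3\sqrt\rho\,\beta_kNM$. Combining this with (20) and (21) gives
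$$W\le3\sqrt\rho\,NM\sum_{k\ge k_0}\beta_k\le\delta_1NM.$$

**Step 6: Rounding.** Let $w^*$ be the indicator of the inner pairs, and let $\hat w$ be optimal for (9). By Step 4 and (12),
$$\sum_p\hat w_p\ge\sum_pw^*_p-\delta_1NM.$$
By Step 5 and (12), the weight of $\hat w$ on all cross pairs is at most $2\delta_1NM$. Its deficit on the inner pairs is then at most $3\delta_1NM$. Each pair appears in two rows, so
$$\sum_\ell\sum_{i\in J_\ell}\|\hat w_i-\mathbf 1_{J_\ell}\|_1\le10\delta_1NM.$$

Call $i\in J_\ell$ *accurate* if $\|\hat w_i-\mathbf 1_{J_\ell}\|_1\le M/(8\rho)$. At most $80\rho\delta_1N=\delta N/2$ points are inaccurate. Let $A_\ell$ be the set of accurate points of $J_\ell$.

Rows in the same $A_\ell$ are within $M/(4\rho)$ of each other. Rows in different sets $A_\ell$ are more than $M/\rho$ apart. Hence each output group meets at most one $A_\ell$.

For nonempty $A_\ell$, consider the first output group that meets it. When that group was chosen, a center in $A_\ell$ would have captured all of $A_\ell$. So the group has at least $|A_\ell|$ points. The number of points of $A_\ell$ that it misses is therefore at most the number of inaccurate points that it contains.

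Remove all inaccurate points and all points missed in this way. This removes at most $\delta N$ points, and on the remaining points the output coincides with the true partition. ∎
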